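\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gap}{\mathrm{gap}}

\title{The Price of Bayesian Truthfulness in Locating Facilities with Insufficient Capacity for an Unknown H\"older Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Facility Location Problem with Scarce Resources (FLPSR) when the designer does not know how the population is distributed. There are $n$ agents in $[0,1]$ and a fixed number of facilities, each able to serve a fixed fraction of the agents on a First-Come-First-Served basis. The agents are sampled from a random density, so their positions are correlated. We assume that this density is $\alpha$-H\"older, $0<\alpha<1$, and bounded away from zero and infinity, with known constants. Mechanisms may randomize and may leave facilities closed, but they can neither charge money nor control access.

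For every vector of capacities and all large $n$, we determine up to logarithmic factors the welfare per agent that a Bayesian truthful mechanism must lose under the worst prior. If some facility serves at most half of the agents, as always happens with two or more facilities, the loss is $n^{-\alpha/(4\alpha+2)}$. One exactly Bayesian truthful mechanism attains this rate without knowing the prior, and the matching lower bound holds even for mechanisms that know it. If a single facility serves more than half of the agents, the loss is bounded away from zero. Finally, for one facility of any insufficient capacity, ex post truthfulness forces a constant loss already on a mixture of two smooth densities.
\end{abstract}

\section{Introduction}

In the Facility Location Problem with Scarce Resources (FLPSR), a designer collects the positions of $n$ agents and locates $m$ facilities that together have fewer than $n$ seats \cite{ACLP,ACZ}. The designer does not assign the seats. The agents compete for them in a First-Come-First-Served (FCFS) game, in which nearer agents have priority. The goal is a truthful mechanism with high Social Welfare (SW).

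Auricchio and Zhang \cite{AZ} began the Bayesian study of this problem. When the density of the population is known, they show that a suitable percentile mechanism is asymptotically optimal for one facility. For two facilities, they show that percentile mechanisms whose welfare never depends on the equilibrium are often suboptimal. Among their open directions are more than two facilities and agents that are not independent.

We address both. If the density is known, a designer with many agents can compute a good placement before hearing any report. The reports become essential when the density itself is uncertain, which also makes the positions dependent. We therefore ask how much welfare must be given up to learn the population from agents who may lie about it.

\medskip\noindent\textbf{Motivating example.}
A facility can serve one fifth of a town whose density is either $\frac32-t$ or $\frac12+t$ on $[0,1]$. By the analysis of monotone densities in \cite{AZ}, the best location is the first decile in one case and the ninth decile in the other, so no percentile mechanism suits both. The designer could choose the decile that gives more welfare according to the reports. But then an agent near the left end gains by reporting a position closer to the first decile, since this favors the only option that gives her a seat. Her influence is small, but it is a strict reason to lie, and all her neighbors share it.

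\paragraph{Our Contribution}
Fix capacities $q_1\ge\dots\ge q_m>0$, given as fractions of the population, with sum less than $1$. We consider arbitrary priors over densities that are uniformly $\alpha$-H\"older, $0<\alpha<1$, and uniformly bounded above and below. Mechanisms are randomized and may leave facilities closed. The \emph{regret} of a mechanism is its expected loss of welfare per agent against the best placement for the realized positions. All results are for $n$ large enough.

In Section~\ref{sec:upper} we assume $q_m\le\frac12$, which is automatic when $m\ge2$. We construct a mechanism that is strictly Bayesian truthful under all these priors at once and has regret $O(n^{-\alpha/(4\alpha+2)}\log^3n)$ (Theorem~\ref{thm:upper}). Its Bayesian approximation ratio therefore tends to $1$ for any fixed number of facilities.

The construction uses scarcity in place of money. A facility with $k$ seats serves $k$ consecutive agents, and a small displacement passes a seat from the agent of rank $r+k$ to the agent of rank $r$. The FCFS game is played with true positions, so the seat goes to the agent of \emph{true} rank $r$. A lottery over such displacements is thus a system of small payments addressed to true ranks. We pay an agent more when the reports around her rank are denser than a wider neighborhood predicts. An agent who lies leaves a hole in the reports and lowers her own payment.

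In Section~\ref{sec:lower} we prove three lower bounds.
\begin{enumerate}
\item For every vector of capacities and every large $n$, there is a prior under which every Bayesian truthful mechanism has regret $\Omega(n^{-\alpha/(4\alpha+2)}/\log^3n)$ (Theorem~\ref{thm:rate}). The optimal rate is thus the square root of the classical rate for estimating an $\alpha$-H\"older density \cite{Tsy}.
\item If $m=1$ and $\frac12<q_1<1$, one fixed prior forces constant regret (Theorem~\ref{thm:large}). On our class of densities, asymptotic optimality is therefore possible for all priors if and only if $q_m\le\frac12$.
\item If $m=1$, every ex post truthful mechanism has constant regret on a mixture of two smooth densities, whatever the capacity (Theorem~\ref{thm:expost}). Hence Theorem~\ref{thm:upper} cannot hold with the stronger notion of truthfulness used in \cite{AZ}.
\end{enumerate}
All proofs are in the Appendix.

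\paragraph{Related Work}
Truthful location on a line goes back to Moulin \cite{Moulin}, and its study through approximation ratios to Procaccia and Tennenholtz \cite{PT}. See \cite{AMS,Jia} for recent work on several uncapacitated facilities. Aziz, Chan, Lee and Parkes \cite{ACLP} introduced the FLPSR with one facility and showed that its deterministic dominant strategy mechanisms are the generalized medians. Auricchio, Clough and Zhang \cite{ACZ} treated several facilities, introduced Equilibrium Stability, and gave the greedy construction of an equilibrium that we use. The closest work is \cite{AZ}, from which we take the Bayesian model and the link with Optimal Transport. It follows Bayesian studies of percentile and ranking mechanisms in other location problems \cite{AZk,AZZ}.

The outline of our mechanism is due to Nissim, Smorodinsky and Tennenholtz \cite{NST}. They run the exponential mechanism of McSherry and Talwar \cite{MT} most of the time, and a strictly truthful mechanism otherwise. Their strict incentives come from restricting which facility an agent may use, which the FLPSR forbids. For finitely many alternatives, N\'u\~nez and Pivato \cite{NP} obtain exact truthfulness in large electorates by randomly perturbing a voting rule. Gerardi, McLean and Postlewaite \cite{GMP} elicit information from experts by distorting the decision. Checking reports against a statistical regularity also underlies \cite{CM}, with money, and \cite{JS}, with many linked decisions. Here there is one decision and the only regularity available is the smoothness of the density. The integration by parts in our lower bounds is the one behind the van Trees inequality \cite{GL} and score attacks in privacy \cite{CWZ}.

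\section{Preliminaries}

\paragraph{The FLP with Scarce Resources.}
The agents have positions $x\in[0,1]^n$. Facility $j$ has $k_j=\lfloor q_jn\rfloor$ seats, where $q_1\ge\dots\ge q_m>0$ and $\sum_jq_j<1$. A \emph{placement} $y$ puts each facility at a point $y_j\in[0,1]$ or leaves it closed. (In \cite{AZ} a mechanism may output any real position, and closing a facility amounts to placing it far from $[0,1]$.) In the FCFS game each agent chooses an open facility, and facility $j$ serves the $k_j$ nearest agents that chose it. An agent served by $j$ gets $1-|x_i-y_j|$ and an unserved agent gets $0$.

The \emph{greedy routine} scans the agent--facility pairs by increasing distance, breaking ties in a fixed order. It matches a pair whenever the agent is unmatched and the facility has a free seat. The result is a pure Nash Equilibrium (NE) \cite{ACZ}. We write $u_i(x,y)$ for its utilities and set $SW(x,y)=\frac1n\sum_iu_i(x,y)$. The \emph{cutoff} of a facility is the largest distance at which it serves an agent. We call $(x,y)$ \emph{generic} if all agent--facility distances are distinct. Finally, $SW_{opt}(x)$ is the supremum of the welfare per agent over all $y\in[0,1]^m$ and all pure NE.

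\paragraph{Bayesian Mechanism Design.}
Fix $\alpha\in(0,1)$ and $L>1$. Let $\FF$ be the set of probability densities on $[0,1]$ such that
\[
1/L\le f\le L,\qquad |f(s)-f(t)|\le L|s-t|^\alpha\quad\text{for all }s,t.
\]
A \emph{prior} $\mathcal P$ is a probability measure on $\FF$. We draw $f$ from $\mathcal P$ and then $X_1,\dots,X_n$ independently from $f$. When she reports, each agent knows only her own position.

A mechanism $M$ maps the reports measurably to a random placement. The FCFS game is then played with the true positions. We say that $M$ is \emph{Bayesian truthful} under $\mathcal P$ if, for every $i$, almost every $x_i$ and every $x_i'$,
\[
\EE[u_i(X,M(X))\mid X_i=x_i]\ge \EE[u_i(X,M(x_i',X_{-i}))\mid X_i=x_i].
\]
It is \emph{ex post truthful} if $\EE\,u_i(x,M(x))\ge\EE\,u_i(x,M(x_i',x_{-i}))$ for all $x$, $i$ and $x_i'$, where the expectation is over the randomness of $M$. For deterministic mechanisms and $m=1$, this is the notion used in \cite{AZ}. The regret is
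\[
\Reg(M,\mathcal P)=\EE[SW_{opt}(X)]-\EE[SW(X,M(X))].
\]
Since $k_1/(2n)\le SW_{opt}\le1$, a small regret $R$ corresponds to a Bayesian approximation ratio of $1+\Theta(R)$.

\paragraph{Optimal Transport.}
For a probability measure $\mu$ on $[0,1]$, let
\[
W(\mu,y)=\max\Big\{\sum_{j}\int(1-|t-y_j|)\,d\mu_j:\ \mu_j\ge0,\ \sum_j\mu_j\le\mu,\ \mu_j([0,1])=q_j\Big\},
\]
where $j$ ranges over the open facilities. We identify a density with its measure. The function $W$ is $1$-Lipschitz in $y$ for the sup norm and, by composing transport plans, $1$-Lipschitz in $\mu$ for the Wasserstein distance $W_1$. If $\mu_x$ is the empirical measure of $x$, then $SW(x,y)\le W(\mu_x,y)$. For an i.i.d.\ sample from $f$ we have $\EE\,W_1(\mu_X,f)\le n^{-1/2}$, because $W_1$ is the $L^1$ distance between distribution functions.

\paragraph{Basic Assumptions.}
Throughout, $m$, $q_1,\dots,q_m$, $\alpha$ and $L$ are fixed, and $n$ is large in terms of them. Implicit constants may depend on these parameters. We set
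\[
\ell=\log n,\qquad h=\big\lceil n^{2\alpha/(2\alpha+1)}\big\rceil .
\]
On an interval that holds about $h$ agents, sampling noise and the variation of the density both perturb the count by about $\sqrt h$.

\section{The Small Facility Case}\label{sec:upper}

In this section $q_m\le\frac12$, except in Lemmas~\ref{lem:fcfs} and~\ref{lem:walls}, which hold for all capacities.

\subsection{The Structure of the FCFS Game}

We extend the greedy routine to arbitrary real positions, truncating utilities at zero. The first two parts of the next lemma are standard facts about stable matchings \cite{RS}.

\begin{lemma}\label{lem:fcfs}
(a) If $(x,y)$ is generic, every pure NE gives the utilities $u_i(x,y)$.

(b) Adding an agent weakly decreases every cutoff and changes the assignment of at most $m$ other agents. Hence moving an agent changes at most $2m+1$ assignments.

(c) If the $x_i$ are distinct, the supremum of $SW(x,y)$ over generic $y\in[0,1]^m$ is at least $SW_{opt}(x)-O(1/n)$.
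\end{lemma}

Utilities can jump when two distances cross. On the line, few of these crossings matter. For $x_1<\dots<x_n$, we call \emph{walls} the hyperplanes
\[
2x_r=y_j+y_{j'}\quad(j\ne j'),\qquad\qquad 2y_j=x_r+x_{r+d},
\]
where $d$ is the sum of a nonempty subfamily of $k_1,\dots,k_m$.

\begin{lemma}\label{lem:walls}
Let $(x,y)$ and $(\tilde x,\tilde y)$ be generic, with $x,\tilde x$ increasing and all facilities open. If they are separated by $N_0$ walls, then
\[
\sum_r|u_r(x,y)-u_r(\tilde x,\tilde y)|\le\|x-\tilde x\|_1+n\|y-\tilde y\|_\infty+(2m+1)N_0 .
\]
\end{lemma}

\subsection{Defining the Mechanism}

Let $z_1\le\dots\le z_n$ be the sorted reports, with $z_0=0$ and $z_{n+1}=1$. We write $\partial_l$ for the derivative in $z_l$ and $\gap(z)=\max_{0\le l\le n}(z_{l+1}-z_l)$. Set
\[
k=k_m,\qquad H=\lceil64L^2\rceil h,\qquad \beta=\lceil h^{1/4}\rceil,\qquad \varepsilon=\frac{\ell^3}{\beta},\qquad \kappa=\frac1{\ell^2\sqrt h}.
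\]

\paragraph{The exponential routine.}
Divide $[0,1]^m$ into cubes $K$ of side $1/\beta$. Let $\zeta_1,\dots,\zeta_n$ be independent, with a fixed smooth density supported in $[-1,1]$, and let $Y_K$ be uniform in $K$. Define
\[
S_K(z)=\EE\,SW(z+\zeta/\beta,Y_K),\qquad F_K(z)=\frac{e^{\beta S_K(z)}}{\sum_{K'}e^{\beta S_{K'}(z)}},\qquad \bar u_{rK}(z)=\EE\,u_r(z,Y_K).
\]
The routine outputs $Y_K$ with probability $F_K(z)$. We define $\bar u_{rK}$ by this formula for distinct reports, and by continuity otherwise (Lemma~\ref{lem:bounds}).

\paragraph{Paying with seats.}
Let $N=n-k+1$. For $1\le j\le N$, \emph{window} $j$ is the set of ranks $\{j,\dots,j+k-1\}$, and its midpoint is $c_j=(z_j+z_{j+k-1})/2$. If the reports are true and distinct, and only facility $m$ is open, placing it at $c_j$ gives rank $r$ the utility
\[
V_{rj}(z)=(1-|z_r-c_j|)\,\one\{j\le r\le j+k-1\}.
\]
Give the windows the weights $w_1=w_N=h/n$ and $w_j=1/n$ otherwise. Given \emph{scores} $p_1,\dots,p_n$, we move weight $P_j=p_j-p_{j+k}$ from window $j+1$ to window $j$, for $1\le j<N$. With $P_0=P_N=0$, summation by parts gives $\sum_j(P_j-P_{j-1})V_{rj}=\sum_sB_{rs}p_s$, where
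\begin{equation}\label{eq:B}
B_{rs}(z)=(V_{rs}-V_{r,s+1})\one\{s\le n-k\}-(V_{r,s-k}-V_{r,s-k+1})\one\{s>k\}.
\end{equation}
Because $k\le n/2$, every rank satisfies $r\le n-k$ or $r>k$. Thus every agent has a stake in her own score. This is the only use of $q_m\le\frac12$.

\paragraph{The scores.}
For $b\in\{h,H\}$, the mean spacing around rank $r$ at scale $b$ is
\[
D_r^b(z)=\frac1{Z_r^b}\sum_{t=1}^b(z_{r+t}-z_{r-t}).
\]
Here indices are truncated to $[0,n+1]$, and $Z^b_r\in[b^2/2,2b^2]$ is the value of the sum when $z_l=l$ for all $l$. The score is $p_r=p_r^0+p_r^1$, where
\[
p^0_r(z)=\kappa h^2\big(D_r^H(z)-D_r^h(z)\big),\qquad p_r^1(z)=-\gamma_r(z)\,(z_r-z_{r-1}).
\]
The linear term $p^0_r$ penalizes a lie that passes another report. The term $p_r^1$ cancels the first order gain from a smaller lie. With $\lambda=1-\varepsilon(1+3\sum_jw_j)$, its coefficient is
\[
\gamma_r(z)=\frac{G_r(z)}{\varepsilon B_{rr}(z)},\qquad G_r(z)=\lambda\sum_K\bar u_{rK}(z)\,\partial_rF_K(z)+\varepsilon\sum_sB_{rs}(z)\,\partial_rp^0_s .
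\]

\begin{definition}[Seat Lottery Mechanism]
Let $\chi(z)$ be the largest number in $[0,1]$ such that $\chi|P_j-P_{j-1}|\le w_j$ for all $j$, and let $\pi_j=w_j+\chi(P_j-P_{j-1})$. With probability $\lambda$, run the exponential routine. Otherwise open only facility $m$, and place it
\begin{enumerate}
\item at $c_j$ with probability $\varepsilon\pi_j$, for each $j$;
\item at $z_j$ and at $z_{j+k-1}$ with probability $\varepsilon w_j$ each, for each $j$;
\item at the report of agent $i$ with probability $\varepsilon/n$, for each $i$.
\end{enumerate}
\end{definition}
The listed probabilities are unconditional and sum to $1-\lambda=O(\varepsilon)$. Pairing a midpoint with its two endpoints is the device of the left-right-middle mechanism of \cite{PT}. The mechanism uses $\alpha$ and $L$, but not the prior.

\begin{lemma}\label{lem:bounds}
The following hold on sorted vectors, with Lipschitz constants taken for $\|\cdot\|_1$.

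(a) We have $B_{rr}\ge\frac12$, $B_{r,r\pm k}\in[-1,0]$, and $|B_{rs}|\le2\gap(z)$ for all other $s$. Moreover $\sum_s|B_{rs}|\le4$.

(b) The function $\bar u_{rK}$ is $O(\beta)$-Lipschitz, $\sum_K|\partial_lF_K|=O(\beta^2/n)$, and $\sum_K|\partial_l\partial_sF_K|=O(\beta^3/n)$. Changing one report changes $(F_K)_K$ by $O(\beta/n)$ in total variation.

(c) The function $\gamma_r$ is $O(\kappa)$ in absolute value and $O(\kappa)$-Lipschitz. If $\gap(z)\le2\ell^2/n$, then $\gamma_r(z)=o(\kappa)$.
\end{lemma}

\subsection{Truthfulness and Welfare}

Call a profile $x_1<\dots<x_n$ \emph{regular} if $\gap(x)\le\ell^2/n$ and, for every $0\le r\le n+1$, there is $\sigma_r\in[\frac1{Ln},\frac Ln]$ with
\begin{equation}\label{eq:regular}
|x_l-x_r-(l-r)\sigma_r|\le \frac{\ell\sqrt h}{n}\qquad\text{whenever }|l-r|\le2H,\ 0\le l\le n+1 .
\end{equation}

\begin{lemma}\label{lem:regular}
(a) Fix one position and draw the other $n-1$ independently from some $f\in\FF$. The sorted profile is regular with probability at least $1-n^{-3}$.

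(b) If $z$ is obtained from a regular profile by changing at most one report, then $p^0_{r+1}(z)-p_r^0(z)=o(1/n)$ and $p_r^1(z)=o(1/n)$ uniformly in $r$, and $\chi(z)=1$.
\end{lemma}

On a regular profile, lying is unprofitable even for an agent who knows all the other positions.

\begin{lemma}\label{lem:gain}
Let the true positions be distinct, and let one agent misreport by a distance $\delta$. Her expected gain is at most $O(n\delta)$. If the true profile is regular, it is at most $-\varepsilon\delta/(2n)$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $q_m\le\frac12$ and let $n$ be large enough. The Seat Lottery Mechanism $M$ has the following properties.
\begin{enumerate}
\item[(i)] If the other agents are truthful and i.i.d.\ from any $f\in\FF$, an agent at $x_i$ who reports $x_i'$ loses at least $\varepsilon|x_i-x_i'|/(4n)$ in expectation. In particular, $M$ is Bayesian truthful under every prior on $\FF$.
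\item[(ii)] Uniformly over priors $\mathcal P$ on $\FF$, $\Reg(M,\mathcal P)=O\big(n^{-\alpha/(4\alpha+2)}\log^3n\big)$.
\item[(iii)] On every profile of distinct positions, with probability one all pure NE of the chosen placement have the same SW.
\end{enumerate}
\end{theorem}

Part (iii) is an almost sure form of Equilibrium Stability. It does not conflict with the negative results of \cite{AZ}, which concern percentile mechanisms that are stable on every profile.

\section{The Limits of Truthful Mechanisms}\label{sec:lower}

The mechanisms in this section may depend on the prior and need not be anonymous. All three bounds perturb a density that has exactly two optimal placements. We identify placements that differ by exchanging facilities of equal capacity.

\begin{lemma}\label{lem:two}
For any capacities there are a smooth density $f_0$, as close to $1$ in $C^1$ as desired, and placements $y^-,y^+$ with the following properties.

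(a) They are the only maximizers of $W(f_0,\cdot)$, and they differ only in that $y_m^-<y_m^+$.

(b) For each sign, the closed intervals $I_j^\pm$ with center $y_j^\pm$ and $f_0$-mass $q_j$ are pairwise disjoint and lie in $(0,1)$. Both $I_m^-$ and $I_m^+$ contain $[y_m^-,y_m^+]$ in their interior.

(c) If $m=1$, the left endpoints of $I_1^\pm$ lie at quantiles below $\min(q_1,1-q_1)$. If also $q_1>\frac12$, the points $y_1^\pm$ lie at quantiles in $(1-q_1,q_1)$.
\end{lemma}

\subsection{The Optimal Rate}

We choose a prior under which the welfare of $y^-$ and $y^+$ differs by about $\Delta$. A mechanism that reliably picks the better one gives some agents a gain of order $1/(n\Delta)$ from lying. It can offset this gain only through placements far from both optima. If the prior is rough at all scales, using such placements with probability $\eta$ yields an incentive of at most about $\eta\sqrt h/n$. Thus the regret is at least about $\min(\Delta,1/(\Delta\sqrt h))$.

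\begin{theorem}\label{thm:rate}
For any capacities there is $c>0$ such that, for every large $n$, there is a prior $\mathcal P_n$ on $\FF$ with the following property. Every mechanism $M$ that is Bayesian truthful under $\mathcal P_n$ has $\Reg(M,\mathcal P_n)\ge c\,n^{-\alpha/(4\alpha+2)}/\log^3n$.
\end{theorem}

\subsection{The Large Facility Case}

A facility with more than $n/2$ seats serves the central agents wherever it is placed. These agents cannot be paid with marginal seats, and no other device replaces such payments.

\begin{theorem}\label{thm:large}
Let $m=1$ and $\frac12<q_1<1$. There are $c>0$ and a prior $\mathcal P$ on $\FF$ such that, for every large $n$, every mechanism $M$ that is Bayesian truthful under $\mathcal P$ has $\Reg(M,\mathcal P)\ge c$.
\end{theorem}

\subsection{Ex Post Truthfulness}

By Lemmas~\ref{lem:regular} and~\ref{lem:gain}, our mechanism satisfies the ex post constraints outside a set of profiles of probability at most $n^{-3}$. The exceptional set cannot be removed.

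\begin{theorem}\label{thm:expost}
Let $m=1$ and $0<q_1<1$. There are $c>0$ and a prior $\mathcal P$, uniform on two smooth densities in $\FF$, such that, for every large $n$, every ex post truthful mechanism $M$ has $\Reg(M,\mathcal P)\ge c$.
\end{theorem}

\section{Conclusions and Future Works}

We determined, up to logarithmic factors, the regret that Bayesian truthfulness forces in the FLPSR under the worst prior on $\FF$. It is $n^{-\alpha/(4\alpha+2)}$ if some facility serves at most half of the agents, and constant otherwise. In both cases, knowing the prior does not change the order of the worst case beyond those factors.

Several questions remain. Our mechanism needs densities bounded away from zero, which excludes the Beta distributions tested in \cite{AZ}, and it needs a very large $n$. We have not shown that the truthful equilibrium is the only one. We also do not know whether the threshold at one half persists for Lipschitz densities, or what replaces ranks in higher dimension.

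\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:upper}}

Since $\alpha<1$, the ratio $h^{3/2}/n$ tends to zero as a power of $n$. We will use the resulting relations
\begin{equation}\label{eq:orders}
\frac{\beta^3}{n}=o(\varepsilon\kappa),\qquad \frac{h\ell^2}{n}=o(\kappa),\qquad \beta=o(\varepsilon\kappa h),\qquad \kappa\ell^2\to0,\qquad \kappa h\to\infty .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fcfs}]
(a) Suppose that a NE contains the matches made so far by the routine, and that the routine next matches $i$ with $j$. Every facility nearer to $i$ is filled by earlier matches, and every agent nearer to $j$ is already matched. Thus $i$ gets a seat by choosing $j$, and she can get nothing better. So the NE contains this match too, unless its utility is zero, which can happen only for the last pair. Induction concludes.

(b) Run the routine in parallel with and without the new agent. At each time, the states differ in exactly one way: the larger market has either one extra unmatched agent, or one free seat fewer at one facility. When the extra agent is matched to $j$, the first situation turns into the second. When the smaller market then gives the last seat of $j$ to an agent, she becomes the extra agent, and $j$ is full in both markets. All other steps agree. Hence each facility displaces at most one agent, and fills no later in the larger market.

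(c) Take any $y$ and any NE, and regard coincident facilities as one. All facilities are full. Call an agent exceptional if she is equidistant from two facilities or lies exactly at the cutoff distance of one. There are $O(m^2)$ such agents. By the equilibrium condition, every other agent is served by the nearest facility whose cutoff exceeds her distance, and is unserved if there is none. Move each served exceptional agent onto her facility, and each unserved one far away.

For the new profile, the routine reproduces this assignment at every placement close to $y$. Indeed, by induction along the scan, a facility keeps a seat for each of its own agents. When it reaches any other agent, either she has been matched to a nearer facility, or she is beyond the cutoff and the facility is full. Moving the exceptional agents back changes $O(m^3)$ assignments, by (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walls}]
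After an arbitrarily small perturbation of its ends, the segment between the two points meets the hyperplanes where two distances agree one at a time. Between crossings the matching is constant, which gives the first two terms. It remains to examine the crossings.

Swapping two consecutive pairs with different agents and different facilities does not affect the routine. Near a crossing of $y_j=y_{j'}$, the two facilities act as one facility with $k_j+k_{j'}$ seats, so the utilities are continuous. A crossing of a wall can also be produced by moving a single agent, so it changes at most $2m+1$ utilities, each by at most $1$.

There remain the crossings $2y_j=x_r+x_s$ with $r<s$. Such a crossing matters only if, when the tie is scanned, both agents are unmatched and $j$ has exactly one free seat. At that time all agents strictly between $x_r$ and $x_s$ are matched, since $j$ has reached them. None is matched to a facility outside $(x_r,x_s)$, which would first have taken $r$ or $s$. Every facility $j'\ne j$ in $(x_r,x_s)$ has already reached the nearer of $r$ and $s$, so it was filled by agents strictly between them. Therefore $s-r-1=k_j-1+\sum_{j'}k_{j'}$, and the hyperplane is a wall.
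\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
(a) By \eqref{eq:B},
\[
B_{rr}=V_{rr}\one\{r\le n-k\}+V_{r,r-k+1}\one\{r>k\},\qquad B_{r,r+k}=-V_{rr},\qquad B_{r,r-k}=-V_{r,r-k+1}.
\]
An endpoint of a window is within $\frac12$ of its midpoint, so $B_{rr}\ge\frac12$. For $j\notin\{r,r-k\}$ we have $|V_{rj}-V_{r,j+1}|\le c_{j+1}-c_j\le\gap(z)$. Finally, $j\mapsto V_{rj}$ is unimodal with values in $[0,1]$, so its total variation is at most $2$.

(b) For $y$ uniform in a cube, a wall involving $x_r$ and $x_{r+d}$ separates $(x,y)$ from $(\tilde x,y)$ with probability at most $\beta(|x_r-\tilde x_r|+|x_{r+d}-\tilde x_{r+d}|)$. For a wall involving only $x_r$, the probability is at most $2\beta|x_r-\tilde x_r|$. Each rank appears in $O(1)$ walls, so Lemma~\ref{lem:walls} gives the claim on $\bar u_{rK}$.

By Lemma~\ref{lem:fcfs}(b), one position affects $SW$, and hence $S_K$, by $O(1/n)$. To differentiate $S_K$ in $z_l$, put the derivative on the density of the noise. Derivatives of that density have integral zero, so we may subtract from $SW$ its value at a fixed position of agent $l$. This gives $\partial_lS_K=O(\beta/n)$ and $\partial_l\partial_sS_K=O(\beta^2/n)$. The bounds on the derivatives of $F_K$ follow from $\partial_lF_K=\beta F_K(\partial_lS_K-\sum_{K'}F_{K'}\partial_lS_{K'})$. Changing one report multiplies each $F_K$ by $e^{O(\beta/n)}$.

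(c) We first show that $\sum_s|B_{rs}(z)-B_{rs}(\tilde z)|=O(\|z-\tilde z\|_1)$. It suffices to bound the total variation of $j\mapsto V_{rj}(z)-V_{rj}(\tilde z)$. The sequence $|z_r-c_j|-|\tilde z_r-c_j|$ is monotone in $j$ and bounded by $|z_r-\tilde z_r|$, while $\sum_j|c_j-\tilde c_j|\le\|z-\tilde z\|_1$. The bound follows. Next,
\begin{equation}\label{eq:dD}
\partial_lD_s^b=\operatorname{sign}(l-s)\,\one\{|l-s|\le b\}/Z_s^b .
\end{equation}
So $\partial_rp^0_s$ is a constant of size at most $2\kappa$, and vanishes unless $0<|r-s|\le H$. Together with (a), (b) and \eqref{eq:orders}, this shows that $G_r$ is $O(\varepsilon\kappa)$ and $O(\varepsilon\kappa)$-Lipschitz. As $H<k$, it also shows that $|G_r|=O(\beta^2/n+\varepsilon\kappa H\gap(z))$. Divide by $\varepsilon B_{rr}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(a) Apply Bernstein's inequality and a union bound to the intervals with endpoints in $\frac1n\mathbb Z$. With probability at least $1-n^{-3}$, every subinterval of $[0,1]$ of length $\ell^2/n$ contains an agent, and every subinterval $J$ of length at most $4LH/n$ contains $n\int_Jf+O(\sqrt{h\ell})$ agents. On this event, $|l-r|\le2H$ implies $|x_l-x_r|\le4LH/n$, and then
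\[
l-r=nf(x_r)(x_l-x_r)+O\big(\sqrt{h\ell}+n(h/n)^{1+\alpha}\big).
\]
By the choice of $h$, $n(h/n)^{1+\alpha}=O(\sqrt h)$. So \eqref{eq:regular} holds with $\sigma_r=1/(nf(x_r))$.

(b) Changing one report moves each order statistic by at most $\ell^2/n$. Thus $\gap(z)\le2\ell^2/n$, and $z$ satisfies \eqref{eq:regular} with the error $E=2\ell\sqrt h/n$. For $s\in\{r,r+1\}$, write $D_s^b=\sigma_r+e_s/Z_s^b$. Then $e_s=O(bE)$. The sums defining $D^b_{r+1}$ and $D^b_r$ differ by $(z_{r+b+1}-z_{r+1})-(z_r-z_{r-b})$, so $e_{r+1}-e_r=O(E)$ and $Z^b_{r+1}-Z_r^b=O(b)$. Hence $D_r^b=\sigma_r+O(E/h)$ and $D_{r+1}^b-D_r^b=O(E/h^2)$. Since $\kappa E=2/(n\ell)$, we get $p_r^0=o(h/n)$ and $p^0_{r+1}-p^0_r=o(1/n)$. Also $p_r^1=O(\kappa\ell^2/n)=o(1/n)$. Therefore $|P_j-P_{j-1}|=o(w_j)$ for all $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $x$ be the sorted true profile, $r$ the rank of the agent, and $z$ the sorted reports. All coordinates move weakly in the direction of the lie, and $\|z-x\|_1=\delta$. In this proof, $V$, $B$ and $\bar u$ are evaluated at $x$.

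\emph{Step 1: a bound on the gain.} Lying never gets the agent a seat in a window that does not contain her true rank. Indeed, $z_l\ge x_l$ for all $l>r$, whatever she reports. So for $j>r$ we have $c_j(z)\ge c_j(x)$, and all $k$ agents of window $j$ are strictly nearer to $c_j(z)$ than she is. Windows to her left are symmetric. Her utility at $c_j(z)$ is therefore at most $V_{rj}+|c_j(z)-c_j(x)|$, and it equals $V_{rj}$ when $z=x$.

Let $\omega_l$ be the sum of $w_j$ over the windows that have $l$ as an endpoint. Since $\pi_j\le2w_j$, the displacements of the midpoints give her at most $\varepsilon\sum_l\omega_l|z_l-x_l|$. In item 2 of the mechanism, every location moves weakly away from her. This cannot help her, since the set of nearer agents only grows, and it costs her at least $\varepsilon\omega_r|z_r-x_r|$. Item 3 costs her at least $\varepsilon\delta/n$. Her gain is thus at most $\Psi(z)-\Psi(x)-\varepsilon\delta/n$, where
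\[
\Psi(z)=\lambda\sum_K\bar u_{rK}F_K(z)+\varepsilon\chi(z)\sum_sB_{rs}\,p_s(z)+\varepsilon\sum_{l\ne r}\omega_l|z_l-x_l| .
\]
Each $p_s$ is $O(\kappa h)$ and $O(\kappa)$-Lipschitz, and $\chi=1/\max(1,\max_j|P_j-P_{j-1}|/w_j)$ is $O(n\kappa)$-Lipschitz. As $\kappa^2h\le1$, the function $\Psi$ is $O(n)$-Lipschitz. This proves the first claim.

Now let $x$ be regular, so that $\chi=1$ for every report of the agent. We show that $\Psi(z)-\Psi(x)\le\varepsilon\delta/(2n)$. Move her report away from $x_r$ at unit speed. At each time only $z_l$ moves, where $l$ is the current rank of her report.

\emph{Step 2: $l=r$.} Here $\|z-x\|_1\le\ell^2/n$. By Lemma~\ref{lem:bounds}(b) and \eqref{eq:orders}, the terms of $\Psi$ containing $F$ and $p^0$ have $z_r$-derivative $G_r(x)+O(\varepsilon\kappa\ell^2/n)$. By Lemma~\ref{lem:bounds}(c), almost everywhere along the motion,
\[
\partial_rp^1_s=-\gamma_r(x)\one\{s=r\}+\gamma_{r+1}(x)\one\{s=r+1\}+O(\kappa\ell^2/n).
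\]
Since $B_{r,r+1}=O(\ell^2/n)$, the terms containing $p^1$ have derivative $-G_r(x)+O(\varepsilon\kappa\ell^2/n)$. Hence $\Psi$ changes at rate $o(\varepsilon/n)$.

\emph{Step 3: $0<|l-r|\le h$.} The report moves in the direction $\operatorname{sign}(l-r)$. By \eqref{eq:dD}, $p^0_r$ changes at rate $\kappa h^2(1/Z_r^H-1/Z_r^h)\le-\kappa/4$. This contributes at most $-\varepsilon\kappa/8$ to the rate of $\Psi$. The other $p_s^0$ change only for $|s-r|\le2H<k$, and contribute $O(\varepsilon\kappa H\ell^2/n)$. The terms $p^1_s$ contribute $o(\varepsilon\kappa)$, by Lemma~\ref{lem:bounds}(c). The first and last sums of $\Psi$ contribute $O(\beta^2/n)$ and $O(\varepsilon h/n)$. By \eqref{eq:orders}, $\Psi$ decreases. Steps 2 and 3 settle every lie whose final rank is within $h$ of $r$.

\emph{Step 4: the final rank $l$ has $|l-r|>h$.} We compare $z$ with $x$ directly, and write $\Delta$ for the change of a quantity. Put $\Theta=\kappa h/n$. The first sum of $\Psi$ changes by $O(\beta/n)=o(\varepsilon\Theta)$. The last is $O(\varepsilon/n)=o(\varepsilon\Theta)$, because all but four weights are at most $2/n$, and those four are at most $2h/n$. The terms $p^1_s$ contribute $o(\varepsilon/n)$. It remains to show that $\sum_sB_{rs}\Delta p_s^0\le-c\Theta$ for a constant $c>0$.

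This sum is invariant under reflection, so let $l>r+h$. Put $d_j=z_j-x_j$. Then $d_j=x_{j+1}-x_j$ for $r\le j<l$, $0\le d_l\le x_{l+1}-x_l$, and $d_j=0$ otherwise. Moreover,
\[
\Delta D_s^b=\frac1{Z_s^b}\Big(\sum_{s<j\le s+b}d_j-\sum_{s-b\le j<s}d_j\Big).
\]
By \eqref{eq:regular}, any $b\in\{h,H\}$ consecutive gaps have a total length in $[\frac b{2Ln},\frac{2Lb}n]$. Hence $|\Delta D_s^b|\le4L/(nb)$, and in particular $|\Delta D_s^H|\le1/(16Lnh)$. We now go through the ranks $s$.
\begin{itemize}
\item For $s=r$, the second sum vanishes, so $\Delta D^h_r\ge1/(4Lnh)$. Thus $B_{rr}\Delta p_r^0\le-3\Theta/(32L)$.
\item For $s=r-k$, nothing changes.
\item For $s=r+k$, we claim that $\Delta D_s^h\le o(1/(nh))$. If $l\le s$, the first sum vanishes. If $l>s$, then up to errors $O(\ell\sqrt h/n)$ the second sum equals $h\sigma_s$ and the first is at most $h\sigma_s$. As $B_{rs}\in[-1,0]$, we get $B_{rs}\Delta p_s^0\le\Theta/(16L)+o(\Theta)$.
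\item Of the other ranks, $O(H)$ lie within $H+1$ of $r$ or $l$. They have $B_{rs}=O(\ell^2/n)$ and $\Delta p_s^0=O(\Theta)$, so they contribute $o(\Theta)$.
\item For each remaining rank, $p^0_s(z)$ equals $p_s^0(x)$ or $p^0_{s+1}(x)$. By Lemmas~\ref{lem:regular}(b) and~\ref{lem:bounds}(a), these contribute $o(1/n)=o(\Theta)$ in total.
\end{itemize}
The sum is at most $-\Theta/(32L)+o(\Theta)$, so $\Psi(z)<\Psi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) By Lemmas~\ref{lem:regular}(a) and~\ref{lem:gain}, a lie of size $\delta$ has expected gain at most
\[
-(1-n^{-3})\frac{\varepsilon\delta}{2n}+O(n^{-2}\delta)\le-\frac{\varepsilon\delta}{4n}.
\]
Averaging over the posterior of $f$ gives Bayesian truthfulness.

(ii) Let $x$ be regular and let $y\in K$ be generic. Compare $(x,y)$ with $(\tilde x,Y_K)$, where $\tilde x$ is the sorted version of $x+\zeta/\beta$. All coordinates differ by at most $1/\beta$, so the equation of a separating wall holds at $(x,y)$ up to $4/\beta$. For fixed $(j,j')$ or $(j,d)$, this confines $x_r$ to an interval of length $8/\beta$. By regularity, that interval holds $O(n/\beta+h)=O(n/\beta)$ agents. Lemma~\ref{lem:walls} then gives $S_K(x)=SW(x,y)+O(1/\beta)$.

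The entropy of $(F_K)_K$ is at most $m\log\beta$, so $\sum_KF_KS_K\ge\max_KS_K-m(\log\beta)/\beta$. By Lemma~\ref{lem:fcfs}(c), the exponential routine loses $O(\ell/\beta)$ on $x$. The other branches have probability $O(\varepsilon)$, and irregular profiles have probability at most $n^{-3}$. The regret is therefore $O(\varepsilon)=O(\ell^3h^{-1/4})$.

(iii) The exponential routine almost surely gives a generic pair, so Lemma~\ref{lem:fcfs}(a) applies. In the other branches only one facility is open.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Choose $t_j^*$ so that the intervals $[t_j^*-q_j/2,t_j^*+q_j/2]$ are disjoint and lie in $(0,1)$. If $m=1$, take $t_1^*=\min(q_1,\frac12)$. For a small $e>0$, choose smooth even functions $b_j$, supported in $[-2e,2e]$, with $\int b_j=1$ and $\int|b_j|\le3$. We require that, for $t>0$, the integral $\int_0^tb_j$ is positive if $j<m$, and has the sign of $t-e$ if $j=m$. Let $b(u)=\sum_je^jb_j(u-t_j^*)$, where $e^j$ is the $j$-th power of this parameter. Let $f_0$ be the density whose quantile function $Q$ satisfies $Q(0)=0$ and $Q'=1-\eta(b-\int b)$. It tends to $1$ in $C^1$ as $\eta\downarrow0$.

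A maximizer of $W(f_0,\cdot)$ opens all facilities. For any such placement some optimal plan is monotone, so the facilities draw their mass from intervals with disjoint interiors. Within its interval, each facility may take the nearest mass. Thus facility $j$ serves the quantiles $[t_j-q_j/2,t_j+q_j/2]$ for some $t_j$, and these ranges do not overlap. The total distance for facility $j$ is at least
\[
\int Q'(u)\,(q_j/2-|u-t_j|)_+\,du,
\]
with equality exactly when $y_j$ is the median $Q(t_j)$. So we must maximize $\int bU$, where $U(u)=\sum_j(q_j/2-|u-t_j|)_+$. Write $\int bU=\sum_ie^iU_i$. Since $U$ is $1$-Lipschitz,
\[
U_i=\int b_i(u-t_i^*)U(u)\,du=U(t_i^*)+O(e).
\]

If $|t_i-t_i^*|\le q_i/2-2e$, then $U_i$ depends only on $t_i$, with derivative $-2\int_0^{t_i-t_i^*}b_i$. In this range $U_i$ is maximal exactly at $t_i=t_i^*$ for $i<m$, and at $t_m=t_m^*\pm e$. Call these the two reference configurations.

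We claim that every maximizer has $t_i=t_i^*+O(e)$ for all $i$, after exchanging equal capacities. Suppose this holds for all indices below $i$. Then $U_1,\dots,U_{i-1}$ are at most their reference values. Optimality forces $U_i$ to be at least its reference value minus $O(e)$, so $U(t_i^*)\ge q_i/2-O(e)$. The range containing $t_i^*$ has index at least $i$, hence capacity at most $q_i$. For small $e$ it must have capacity $q_i$ and center $t_i^*+O(e)$. This proves the claim, so the reference configurations are the only maximizers.

At each of them the derivative of the cost in $t_j$ vanishes, that is, $Q(t_j+q_j/2)+Q(t_j-q_j/2)=2Q(t_j)$. So each served interval is centered at its facility. Parts (b) and (c) follow from the choice of the $t_j^*$ when $e$ is small.
\end{proof}

\paragraph{Densities near $f_0$.}
Fix $f_0$ close enough to $1$ that a $C^\alpha$-neighborhood of it, among densities, lies in $\FF$. Let $R_j^\pm$ be the radius of $I_j^\pm$. Put $\Gamma^\pm(t)=\sum_j(R_j^\pm-|t-y_j^\pm|)_+$ and $\Gamma=\Gamma^--\Gamma^+$. For a small $\rho>0$, say that $y$ is \emph{near} $y^\pm$ if all facilities are open and $\|y-y^\pm\|_\infty\le\rho$. If $\|f-f_0\|_\infty$ is small in terms of $\rho$, then the following hold.
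\begin{enumerate}
\item[(P1)] For $y$ near $y^\pm$, $W(f,y)=W(f_0,y)+\int\Gamma^\pm(f-f_0)+O(\rho\|f-f_0\|_\infty)$.
\item[(P2)] If $y$ is near neither optimum, then $W(f,y)\le\max W(f,\cdot)-c_\rho$, where $c_\rho>0$.
\item[(P3)] Outside an event of probability $\exp(-\Omega(n))$, at every $y$ near $y^\pm$ each facility $j$ serves its $k_j$ nearest agents, with cutoff $R_j^\pm+O(\rho)$.
\end{enumerate}
For (P1), the intervals of mass $q_j$ centered at the $y_j$ are disjoint. Hence
\[
W(f,y)=\sum_j\min_{R\ge0}\Big[q_j(1-R)+\int(R-|t-y_j|)_+f(t)\,dt\Big],
\]
and the minimum is attained at the radius of that interval. The minimizers for $f$ and for $f_0$ are both $R_j^\pm+O(\rho)$, and inserting each into the other problem gives the two inequalities. Property (P2) follows from continuity and compactness. Property (P3) follows from the Dvoretzky--Kiefer--Wolfowitz inequality.

Let a prior be supported on such densities, and let $Y=M(X)$. A maximizer $y$ of $W(f,\cdot)$ is near $y^-$ or $y^+$, and on the event in (P3) it has $SW(X,y)\ge W(\mu_X,y)-m/n$. Also $SW(X,Y)\le W(\mu_X,Y)$. Therefore
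\begin{equation}\label{eq:R}
\mathcal R:=\EE\big[\max W(f,\cdot)-W(f,Y)\big]\le\Reg(M,\mathcal P)+O(n^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:rate} and~\ref{thm:large}]
We choose small constants in this order: $\tau$, $\theta$, $\rho$, an upper bound on $\Delta$, and $c_0$. Until Step 6, implicit constants in $O(\cdot)$ do not depend on them.

\emph{Step 1: the prior.} Take disjoint closed intervals $A'$ and $A$, with $A'$ to the left of $A$, strictly between $y_m^-$ and $(y_m^-+y_m^+)/2$. Let $\nu$ be a smooth density supported in $A'$. Let $a\ge0$ be a nonzero smooth function supported in the interior of $A$. Put $\psi^\pm(t)=a(t)(1-|t-y_m^\pm|)$ and $\psi^*=\psi^--\psi^+\ge0$.

For $l\ge0$ and $1\le j\le2^l$, let $\Lambda_{lj}$ be the tent of height $1$ on the $j$-th dyadic subinterval of $A$ of generation $l$. These tents form the Faber--Schauder system. Let $\xi_0$ and the $\xi_{lj}$ be independent, with density $\varpi(t)\propto\exp(-1/(1-t^2))$ on $(-1,1)$. Define
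\[
g=\Delta\xi_0\psi^*+\sum_{l,j}\varsigma_l\xi_{lj}\Lambda_{lj},\qquad \varsigma_l=\frac{\theta\min(\Delta,2^{-l\alpha})}{(l+1)^2},\qquad f=f_0\exp(g)+\Big(1-\int f_0\exp(g)\Big)\nu .
\]
Generation $l$ has sup norm at most $\varsigma_l$ and $\alpha$-H\"older seminorm $O(2^{l\alpha}\varsigma_l)$. So $\|g\|_{C^\alpha}=O(\theta+\Delta)$, and $f\in\FF$. The law of $f$ is our prior. Uniformly on $[0,1]$,
\[
f-f_0=\Delta\xi_0\,d+O(\theta\Delta+\Delta^2),\qquad d=\psi^*f_0-\nu\int\psi^*f_0 .
\]
By Lemma~\ref{lem:two}(b), $\Gamma$ has slope $-2$ on $[y_m^-,y_m^+]$. Hence $\int\Gamma d=-c_1$ for a constant $c_1>0$. By (P1), a placement near $y^-$ loses at least $c_1\tau\Delta/2$ in $W(f,\cdot)$ when $\xi_0>\tau$. So does a placement near $y^+$ when $\xi_0<-\tau$.

\emph{Step 2: the incentive constraint.} Let $M$ be Bayesian truthful, let $Y=M(X)$, and let $R_j$ be the cutoffs in $(X,Y)$. Put
\[
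\psi(t)=a(t)\max_{j\text{ open}}\,(1-|t-Y_j|)\,\one\{|t-Y_j|\le R_j\},
\]
with $\psi=0$ if no facility is open. Clearly $a(X_i)u_i(X,Y)\le\psi(X_i)$. By Lemma~\ref{lem:fcfs}(b), removing agent $i$ weakly increases the cutoffs. If she is then reinserted at a point $t$ with $|t-Y_j|<R_j$, she is matched to $j$ or to a facility at least as near. Thus $a(t)u_i((t,X_{-i}),Y)\ge\psi(t)$ for all but finitely many $t$.

Multiply the incentive constraint of agent $i$ by $a(x_i)$, and average over $x_i$ and over $x_i'\sim\nu$. On the side of the deviation, rename the report $X_i$ and the true position $t$. Given $f$, the report has density $\nu/f$ with respect to the law of $X_i$. We obtain $\EE\,\psi(X_i)\ge\EE\big[\frac{\nu(X_i)}{f(X_i)}\int\psi f\big]$. Summing over $i$ gives
\begin{equation}\label{eq:IC}
\EE\,T(\psi)\ge0,\qquad\text{where}\quad T(\varphi)=\sum_{i=1}^n\Big(\varphi(X_i)-\frac{\nu(X_i)}{f(X_i)}\int\varphi f\Big).
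\end{equation}
Note that $T(\varphi)=O(n\|\varphi\|_\infty)$, and that $\EE\,T(\varphi)=0$ for deterministic $\varphi$.

\emph{Step 3: integration by parts.} Since $f=f_0\exp(g)$ on $A$, the quantities $T(\Delta\psi^*)$ and $T(\varsigma_l\Lambda_{lj})$ are the derivatives of $\log\prod_if(X_i)$ in $\xi_0$ and $\xi_{lj}$. Let $s_0$ and $s_{lj}$ be the values of $-\varpi'/\varpi$ at these variables. Given $X$, the placement $Y$ is independent of $f$. So for every bounded function $\Phi$ of $(X,Y)$,
\begin{equation}\label{eq:parts}
\EE[\Phi\,T(\psi^*)]=\EE[\Phi s_0]/\Delta,\qquad \EE[\Phi\,T(\Lambda_{lj})]=\EE[\Phi s_{lj}]/\varsigma_l .
\end{equation}
As $|\varpi'/\varpi|(t)\le2/(1-t^2)^2$, we have $\EE\exp\sqrt{|s_0|/2}<\infty$. Hence $s_l^*=\max_j|s_{lj}|$ satisfies $\PP(s_l^*>u)=O(2^l\exp(-\sqrt{u/2}))$ and $\|s_l^*\|_{L^2}=O((l+1)^2)$.

\emph{Step 4: two estimates.} Let $E^\pm$ be the event that $Y$ is near $y^\pm$ and $\psi(t)=a(t)(1-|t-Y_m|)$. By (P3), the second condition follows from the first outside an exponentially unlikely event. Let $E^0$ be the complement of $E^-\cup E^+$, and put
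\[
\varphi=\psi-\psi^+-\one_{E^-}\psi^* .
\]
This function is determined by $(X,Y)$. It has $O(1)$ breakpoints, and between them it is bounded in $C^2$. On $E^\pm$ it equals $\mp(Y_m-y_m^\pm)\,a$.

Let $\varphi^J=\sum_{l<J}\sum_j\varphi_{lj}\Lambda_{lj}$ be its piecewise linear interpolant on the $2^J$ dyadic cells of $A$. The coefficient $\varphi_{lj}$ is the value of $\varphi$ at the midpoint of a cell minus the mean of its values at the two ends. With $\TV$ denoting total variation, $\sum_j|\varphi_{lj}|\le\TV(\varphi)=O(1)$. If $\varphi$ is continuous, then also $\sum_j|\varphi_{lj}|\le2^{-l}\TV(\varphi')$. For an event $E$ determined by $(X,Y)$, \eqref{eq:parts} gives
\begin{equation}\label{eq:interp}
\big|\EE[\one_ET(\varphi^J)]\big|\le\EE\Big[\one_E\sum_{l<J}\frac{s_l^*}{\varsigma_l}\sum_j|\varphi_{lj}|\Big].
\end{equation}

First suppose that $\varphi$ is continuous with $\TV(\varphi')\le v$ on $E$. We have $1/\varsigma_l\le(l+1)^22^{l\alpha}/(\theta\Delta)$, and $\sum_l(l+1)^42^{-l(1-\alpha)}$ converges. Applying Cauchy--Schwarz and letting $J\to\infty$, we get
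\begin{equation}\label{eq:smooth}
\EE[\one_ET(\varphi)]=O\Big(\frac{v\sqrt{\PP(E)}}{\theta\Delta}\Big).
\end{equation}

Next let $E$ be any event determined by $(X,Y)$, and suppose that $1/\Delta\le\sqrt h$. Choose $J$ with $n/h\le2^J<2n/h$, so that $1/\varsigma_l=O(\ell^2\sqrt h/\theta)$ for $l<J$. By Step 3 and Bernstein's inequality, the following hold outside an event of probability $O(n^{-6})$:
\begin{itemize}
\item $s_l^*=O(\ell^2)$ for all $l<J$;
\item every interval $I$ of length at most $h/n$ contains $n\int_If+O(\ell\sqrt h)$ agents;
\item $\sum_i\nu(X_i)/f(X_i)=n+O(\ell\sqrt n)$.
\end{itemize}
The sum in \eqref{eq:interp} is then $O(\ell^5\sqrt h/\theta)$. On the cells without a breakpoint, $\varphi-\varphi^J=O(h^2/n^2)$, which contributes $O(h^2/n)=O(\sqrt h)$ to $T$. On each of the $O(1)$ other cells, $\varphi-\varphi^J$ is bounded and has bounded total variation. By the last two items, it contributes $O(\ell\sqrt h+\ell\sqrt n\cdot h/n)=O(\ell\sqrt h)$. By Cauchy--Schwarz, the exceptional event contributes $o(1)$ to both expectations. Hence
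\begin{equation}\label{eq:rough}
\EE[\one_ET(\varphi)]=O\big(\ell^5\sqrt h\,\PP(E)/\theta\big)+o(1).
\end{equation}

\emph{Step 5: a good mechanism needs large incentives from $E^0$.} Assume that $\mathcal R\le c_0\Delta$. By (P2) and (P3),
\begin{equation}\label{eq:E0}
\PP(E^0)\le c_0\Delta/c_\rho+\exp(-\Omega(n)).
\end{equation}
By Step 1, the symmetric difference of $E^-$ and $\{\xi_0<0\}$ has probability at most $O(\tau)+\PP(E^0)+2c_0/(c_1\tau)$. Moreover $\EE[s_0\one\{\xi_0<0\}]=-\varpi(0)$. For small $\tau$ and $c_0$, Cauchy--Schwarz gives $\EE[s_0\one_{E^-}]\le-\varpi(0)/2$. By \eqref{eq:IC}, \eqref{eq:parts}, and \eqref{eq:smooth} applied to $E^-\cup E^+$,
\[
0\le\EE\,T(\psi)=\frac{\EE[s_0\one_{E^-}]}{\Delta}+\EE\,T(\varphi)\le-\frac{\varpi(0)}{2\Delta}+O\Big(\frac{\rho}{\theta\Delta}\Big)+\EE[\one_{E^0}T(\varphi)].
\]
As $\rho$ is small in terms of $\theta$, we conclude that
\begin{equation}\label{eq:need}
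\EE[\one_{E^0}T(\varphi)]\ge\frac{\varpi(0)}{4\Delta}.
\end{equation}

\emph{Step 6: conclusion.} For Theorem~\ref{thm:rate}, take $\Delta=h^{-1/4}\ell^{-3}$. By \eqref{eq:rough} and \eqref{eq:E0}, the left side of \eqref{eq:need} is $O(\ell^5\sqrt h\,\Delta)=O(1/(\ell\Delta))$. This is a contradiction for large $n$. So $\mathcal R>c_0\Delta$, and \eqref{eq:R} gives the theorem.

For Theorem~\ref{thm:large}, take for $\Delta$ a small constant, so that the prior does not depend on $n$. The ball of an open facility contains $k_1$ consecutive agents, hence all ranks from $n-k_1+1$ to $k_1$. By Lemma~\ref{lem:two}(c), the interval spanned by these ranks contains $A$ outside an event of probability $\exp(-\Omega(n))$. That event contributes $o(1)$ to \eqref{eq:need}. Outside it, $\psi$ is either $0$ or $a(t)(1-|t-Y_1|)$, so $\varphi$ is continuous with $\TV(\varphi')=O(1)$. By \eqref{eq:smooth} and \eqref{eq:E0}, the left side of \eqref{eq:need} is at most $C\sqrt{c_0/c_\rho}/(\theta\Delta)+o(1)$, with $C$ independent of $c_0$. This is a contradiction for small $c_0$, and again $\mathcal R>c_0\Delta$.
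\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expost}]
Write $k=k_1$. Let $J$ be a closed interval strictly between the left endpoints of $I_1^-$ and $I_1^+$. On $J$ the function $\Gamma$ has slope $1$, so there is a smooth $d$ supported in $J$ with $\int d=0$ and $\int\Gamma d>0$. Put $f^\pm=f_0\mp\Delta d$, choosing first $\rho$ and then $\Delta$ small. By (P1) and (P2), under $f^\pm$ every placement that is not near $y^\pm$ loses a positive constant in $W$.

Couple samples $X^\pm$ from $f^\pm$ by applying the two quantile functions to the same uniform variables. The profiles agree outside $J$, and have the same agents in $J$, in the same order. With probability tending to $1$, there are such agents and their ranks are at most $\min(k,n-k)$. By (P3), we may also assume that a facility near $y^-$ serves all of them, and a facility near $y^+$ serves none, however they are rearranged inside $J$. Fix such a pair of profiles.

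Let $a_1<\dots<a_S$ and $b_1<\dots<b_S$ be the positions in $J$ of $X^-$ and $X^+$. Let $x^t$ be the profile in which the first $t$ of these agents have moved from $a_s$ to $b_s$, so that $x^0=X^-$ and $x^S=X^+$. Almost surely each $x^t$ has distinct positions. Let $v_t(y)$ be the utility of the $t$-th mover in $x^t$ under the placement $y$. Since she could report $a_t$, ex post truthfulness gives
\begin{equation}\label{eq:chain}
\EE\,v_t(M(x^t))\ge\EE\,v_t(M(x^{t-1})).
\end{equation}

Her rank within $J$ is $\max(t,\#\{s:a_s<b_t\})$, so her overall rank $r_t$ is nondecreasing in $t$. As $r_t\le k$, an open facility serves her when $y<\vartheta_t$ and does not when $y>\vartheta_t$, where $\vartheta_t$ is the midpoint of $b_t$ and the agent of rank $r_t+k$. That agent lies to the right of $J$, where all the profiles agree. So $\vartheta_t$ is strictly increasing in $t$.

Since $J\subset(0,1)$ is compact, $\log(1-|b-y|)$ is bounded and $C$-Lipschitz in $b\in J$, uniformly in $y\in[0,1]$. Hence $v_{t+1}\ge\exp(-C(b_{t+1}-b_t))\,v_t$ pointwise. Chaining this with \eqref{eq:chain} gives
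\[
\EE\,v_S(M(X^+))\ge\exp(-C)\,\EE\,v_1(M(X^-)).
\]
The function $v_S$ vanishes near $y^+$, and $v_1$ is bounded below near $y^-$. Averaging over the profiles, we find a constant $c'>0$ with
\[
\PP\big(M(X^+)\text{ is not near }y^+\big)\ge c'\,\PP\big(M(X^-)\text{ is near }y^-\big)-o(1).
\]
So under at least one of the two densities, the mechanism is not near the right optimum with probability bounded away from zero. The theorem follows from \eqref{eq:R}.
\end{proof}

\end{document}
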